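# Recovering the Noise Variance from the Capacity of Memoryless Channels with Sampled Cyclostationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a memoryless channel with sampled cyclostationary Gaussian noise varies irregularly with the sampling rate. We ask whether these variations, at one fixed sampling offset, determine the continuous periodic variance of the noise. Exchanging the variances at times $t$ and $-t$ never changes capacity, so recovery is understood up to this exchange. We show that the answer changes at quadratic variation. Among variances of finite $p$-variation with $p<2$, the capacity curves at two sufficiently high powers determine the variance through an explicit formula. For every $p>2$, each nonconstant Lipschitz variance has a nonequivalent counterpart of finite $p$-variation with the same capacity at every sampling rate and every power. Among Hölder continuous variances, high powers suffice for exponents above $1/2$ and fail for exponents below $1/2$. When all powers are used, recovery is possible for every exponent of at least $0.47$.

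## I. Introduction

A receiver that samples an interferer with periodic statistics obtains a channel that depends on the ratio between the interference period and the sampling interval. Shlezinger, Abakasanga, Dabora and Eldar [1] characterized the capacity of this channel for memoryless Gaussian noise, building on the synchronous case [2]. Their plots of capacity against the sampling rate show a constant level interrupted by spikes at rational ratios. Later work treated noise with memory [3] and lossy compression [4], [5].

These works start from the noise statistics and compute a rate. We study the opposite direction: *do the spikes determine the noise?* A single sampling rate carries no timing information, because water-filling ignores the order of the samples. However, different rates probe different points of the period, so together they may reveal where the noise is strong.

At high power, the question leads to the classical problem of recovering an even periodic function from its Riemann sums. Möbius inversion solves that problem for functions with absolutely summable Fourier coefficients, which include Hölder functions of exponent above $1/2$; see [6], [7], [8]. Davenport's work [9] gives the same conclusion for continuous functions of bounded variation. Continuity alone is insufficient: Besicovitch [10] and Bateman and Chowla [11] found nonzero even continuous functions whose Riemann sums all vanish, and further examples appear in [8]. We know of no earlier example proved to be Hölder continuous.

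Those examples match one average at each rate. Matching capacity at all powers requires matching the entire list of sampled values. This relates the problem to maps that preserve the denominators of rational points, studied by Panti [12] under an injectivity assumption.

In this paper we show that the threshold for recovery, in terms of $p$-variation, is $p=2$. Up to exchanging the variances at $t$ and $-t$, two high powers suffice when $p<2$ (Theorem 1), and all powers together do not suffice when $p>2$ (Theorem 2). The positive result extends Möbius inversion to all continuous functions of finite $p$-variation with $p<2$. The negative result uses a continuous map of the interval, other than the identity, that permutes the fractions of each denominator.

We then construct counterexamples to the classical problem for every Hölder exponent below $1/2$. Hence $1/2$ is the threshold both for that problem and for recovery from high powers (Theorem 3). Low powers carry additional information: when all powers are used, recovery extends to the exponent $0.47$ (Theorem 4). We do not settle the case $p=2$, the exponent $1/2$ for high powers, or the exact Hölder threshold for all powers.

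Section II formulates the problem, and Section III states and discusses the results. Section IV gives an example, and Section V concludes. The longer proofs are in the appendices.

We write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=e^{2\pi ix}$ and $a^+=\max(a,0)$. Fourier coefficients are denoted by $\hat h(n)$, and $\operatorname{osc}h=\max h-\min h$. The Möbius, Euler and divisor functions are $\mu$, $\varphi$ and $d$. The set of reduced fractions in $[0,1)$ with denominator $q$ is $\mathcal F_q$. The symbol $\lesssim$ hides constants that depend only on fixed functions and parameters. We use the standard bounds $d(n)\lesssim n^\varepsilon$, $\varphi(n)\gtrsim n^{1-\varepsilon}$ and $\sum_{n\le X}d(n)^2\lesssim X\log^3(2X)$. Logarithms are natural.

## II. Problem Formulation

### A. Channel Model

A *profile* is a continuous function $f:\mathbb T\to(0,\infty)$. It is the noise variance over one period, with the origin at a sampling instant. The sampling offset is thus fixed and absorbed into $f$. Let $r\ge1$ be the ratio of the period to the sampling interval. The channel of [1] is
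$$Y[i]=X[i]+W[i],$$
where the $W[i]\sim\mathcal N(0,f(i/r))$ are independent and each codeword has average power at most $P>0$. We denote its capacity by $C_f(r,P)$.

Define
$$R_qh=\frac1q\sum_{a=0}^{q-1}h(a/q),\qquad \nu_q^f=\frac1q\sum_{a=0}^{q-1}\delta_{f(a/q)}.$$
If $r=q/v$ in lowest terms, then by [1, Prop. 1],
$$C_f(r,P)=\frac12\int\Big(\log\frac\Delta s\Big)^+d\nu_q^f(s),\qquad\text{where }\int(\Delta-s)^+d\nu_q^f(s)=P.\tag{1}$$
At an irrational $r$, capacity is the limit inferior of the capacities along a sequence of rational ratios that depends only on $r$ [1, Thm. 2]. Therefore, two profiles whose capacities agree at all rational ratios have the same capacity at all ratios.

Every numerator $q$ occurs for some $r\in[1,2]$, namely $r=1$ or $r=q/(q-1)$. Fast sampling is therefore never needed.

### B. Information Available at One Sampling Rate

**Lemma 1.** Let $r=q/v$ be in lowest terms.

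(a) The function $P\mapsto C_f(r,P)$ and the measure $\nu_q^f$ determine each other.

(b) If $P\ge\operatorname{osc}f$, then
$$C_f(r,P)=\tfrac12\log(P+R_qf)-\tfrac12R_q\log f.\tag{2}$$
The capacities at two such powers determine $R_qf$ and $R_q\log f$.

*Proof.* Differentiating both expressions in (1) with respect to $\Delta$ shows that the right derivative of capacity in $P$ is $1/(2\Delta)$. Capacity therefore determines $\Delta$ as a function of $P$, and hence the function $\Delta\mapsto\int(\Delta-s)^+d\nu_q^f(s)$. The second distributional derivative of this function is $\nu_q^f$. Together with (1), this proves (a).

If $P\ge\operatorname{osc}f$, then $\Delta=P+R_qf\ge\max f$, which gives (2). Subtracting (2) at two distinct powers gives $(P_2+R_qf)/(P_1+R_qf)$. This determines $R_qf$, and then (2) determines $R_q\log f$. ∎

### C. Definitions

**Definition 1 (Equivalence).** Profiles $f$ and $g$ are *equivalent* if the unordered pairs $\{f(x),f(-x)\}$ and $\{g(x),g(-x)\}$ coincide for every $x$.

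Each sampling grid is symmetric, so equivalent profiles have the same measures $\nu_q$ and the same capacity. Recovery up to equivalence is therefore the best possible. If $f(x)\ne f(-x)$ throughout $(0,1/2)$, the only profiles equivalent to $f$ are $f$ and its time reversal.

**Definition 2 (Regularity).** For $p\ge1$, the *$p$-variation* of $h$ is
$$V_p(h)=\sup_{0\le x_0<\dots<x_n\le1}\Big(\sum_i|h(x_i)-h(x_{i-1})|^p\Big)^{1/p}.$$
For $0<\beta\le1$, we write $h\in C^\beta$ if $|h(x)-h(y)|\lesssim|x-y|^\beta$.

Note that $h\in C^\beta$ implies $V_{1/\beta}(h)<\infty$.

## III. Recovery of the Noise Profile from Capacity

### A. Recovery from Two Powers

Recovery rests on the following inversion formula.

**Proposition 1.** Let $h:\mathbb T\to\mathbb R$ be continuous, with $V_p(h)<\infty$ for some $p<2$. Then, for every $n\ge1$,
$$\hat h(n)+\hat h(-n)=\sum_{m=1}^\infty\mu(m)\big(R_{mn}h-\hat h(0)\big).\tag{3}$$

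*Proof.* See Appendix A. ∎

**Theorem 1.** Let $f$ and $g$ be profiles of finite $p$-variation for some $p<2$. Let $P_1\neq P_2$ be powers, both at least $\max(\operatorname{osc}f,\operatorname{osc}g)$. If $C_f(r,P_i)=C_g(r,P_i)$ for $i=1,2$ and all rational $r\in[1,2]$, then $f$ and $g$ are equivalent.

*Proof.* By Lemma 1(b), the capacities determine $R_qf$ and $R_q\log f$ for all $q$. Their limits as $q\to\infty$ are the means of $f$ and $\log f$. Formula (3) then gives the even parts of these two functions, and hence
$$s(x)=f(x)+f(-x),\qquad t(x)=f(x)f(-x).$$
The values $f(x)$ and $f(-x)$ are the roots of $z^2-s(x)z+t(x)$. The same computation applies to $g$. ∎

### B. Different Profiles with the Same Capacity

We next rearrange a profile continuously while preserving its list of samples at every rational ratio.

**Proposition 2.** Let $p>2$ and $q_0\ge2$, and let $\sigma$ be a permutation of $\mathcal F_{q_0}$. There is a Hölder continuous map $\tau:[0,1]\to[0,1]$ with $V_p(\tau)<\infty$ that fixes $0$ and $1$, permutes every $\mathcal F_q$, and agrees with $\sigma$ on $\mathcal F_{q_0}$. If the condition on $V_p$ is dropped, one can take $\tau\in C^{1/8}$.

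*Proof.* See Appendix B. The fractions are moved to their targets by narrow spikes, one dyadic range of denominators at a time. A fixed-point argument keeps each approximation exactly measure preserving, so that later denominators need only small corrections. ∎

**Theorem 2.** For every $p>2$ and every nonconstant Lipschitz profile $f$, there is a Hölder continuous profile $g$ of finite $p$-variation, not equivalent to $f$, such that
$$C_g(r,P)=C_f(r,P)\qquad\text{for all }r\ge1,\ P>0.$$
If the condition on the $p$-variation is dropped, one can take $g\in C^{1/8}$.

*Proof.* For a large prime $q_0$, the profile $f$ takes at least three values on $\mathcal F_{q_0}$. Choose $x,x'\in\mathcal F_{q_0}$ with $f(x')\notin\{f(x),f(-x)\}$, and apply Proposition 2 with $\sigma(x)=x'$. The profile $g=f\circ\tau$ has the regularity of $\tau$ and is not equivalent to $f$. It satisfies $\nu_q^g=\nu_q^f$ for all $q$, so the capacities agree. ∎

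### C. Hölder Continuous Profiles

Theorem 1 covers $C^\beta$ for $\beta>1/2$. The next two results show that high powers cannot identify profiles below this exponent.

**Proposition 3.** For every $\beta<1/2$ and every nonempty open interval $I\subset(0,1/2)$, there is a nonzero real $h\in C^\beta$, supported in $I$, with $R_qh=0$ for all $q\ge1$.

*Proof.* See Appendix C. ∎

In particular, $h(x)+h(-x)$ is a nonzero even function in $C^\beta$ whose Riemann sums all vanish.

**Theorem 3.** Let $\beta<1/2$, let $f\in C^\beta$ be a profile that is not even, and let $P_0>\operatorname{osc}f$. There is a profile $g\in C^\beta$ with $\operatorname{osc}g<P_0$, not equivalent to $f$, such that $C_g(r,P)=C_f(r,P)$ for all $r\ge1$ and $P\ge P_0$.

*Proof.* Choose $I\subset(0,1/2)$ on which $|f(x)-f(-x)|$ is bounded away from zero, and take $h$ from Proposition 3. For $x\in I$, let $g(x)$ and $g(-x)$ be the roots of
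$$z^2-\big(f(x)+f(-x)+\lambda h(x)\big)z+f(x)f(-x),$$
ordered in the same way as $f(x)$ and $f(-x)$. Set $g=f$ elsewhere.

For small $\lambda>0$, the discriminant is positive and bounded away from zero. Thus $g$ is a $C^\beta$ profile with $\operatorname{osc}g<P_0$. Its even part differs from that of $f$, so the two are not equivalent. Finally, $R_qg=R_qf+\lambda R_qh=R_qf$ and $R_q\log g=R_q\log f$, so (2) applies. ∎

**Theorem 4.** Let $f,g\in C^\beta$ be profiles, with $\beta\ge0.47$. If $C_f(r,P)=C_g(r,P)$ for all rational $r\in[1,2]$ and all $P>0$, then $f$ and $g$ are equivalent.

*Proof.* See Appendix D. Low powers allow the profile to be cut into thin horizontal layers, and each layer satisfies its own Riemann sum identities. A typical layer varies only on a small part of the period. This forces enough Fourier decay for the classical inversion argument to apply. ∎

### D. Discussion

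Theorems 1 and 2 place the threshold at $p=2$, whether two high powers or all powers are observed. In the Hölder scale, these two kinds of data differ. For $0.47\le\beta<1/2$, all powers together identify every profile within $C^\beta$, up to equivalence. Yet for each $P_0>0$, some nonequivalent profiles in this class have the same capacity at all powers above $P_0$.

The exponent $2$ is also the threshold in Proposition 2. Suppose that such a map $\tau$ has finite $p$-variation with $p<2$, or lies in $C^{0.47}$. Applying Theorem 1 or Theorem 4 to $f(x)=2+\cos2\pi x$ and $g=f\circ\tau$ gives $\tau(x)\in\{x,1-x\}$. Continuity and the endpoint values then force $\tau$ to be the identity.

A second sampling offset can remove the ambiguity of Definition 1. Suppose that the hypotheses of Theorem 1 hold at two offsets that differ by an irrational fraction of the period. Then $f-g$ is odd about two points at an irrational distance. It therefore has an irrational period, so it is constant, and hence zero.

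## IV. Example

Consider the trapezoidal profile of [1, Sec. IV] with zero offset and duty cycle $47\%$. It rises linearly from $0.2$ to $5$ on $[0,0.01]$, returns to $0.2$ on $[0.48,0.49]$, and is constant on the remaining intervals. We have $f(x)>f(-x)$ on $(0,0.49)$ and $f(x)=f(-x)$ on $[0.49,0.5]$. The only other profile equivalent to $f$ is therefore its time reversal.

By Theorem 1, the capacity curves at $P=10$ and $P=100$ identify this pulse up to reversal, among all profiles with oscillation at most $10$ and finite $p$-variation for some $p<2$. They determine its width and the shape of both edges.

By Theorem 2, some nonequivalent profile of finite $2.01$-variation has exactly the same capacity at every rate and power. Theorem 1 shows that this profile is not Lipschitz, so it is not a shifted or reversed pulse.

## V. Conclusions

We studied whether the capacity of a memoryless sampled Gaussian channel determines its periodic noise variance at a fixed sampling offset. Up to equivalence, it does so among profiles of finite $p$-variation when $p<2$, and it does not when $p>2$. For Hölder profiles, the threshold is $1/2$ when only high powers are used, and it lies between $1/8$ and $0.47$ when all powers are used. The results concern exact capacity values. Stability under measurement errors is left for future work.

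## Appendix A: Proof of Proposition 1

We first introduce operators that are also used in Appendix D. Fix a smooth even $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\mathsf S_K$ multiply the $n$-th Fourier coefficient by $\theta(n/K)$, and let $\mathsf B_K=\mathsf S_K-\mathsf S_{K/2}$. In general, a filter with multiplier $\vartheta(n/K)$, where $\vartheta\in C_c^\infty(\mathbb R)$, acts by
$$h\mapsto\int_{\mathbb R}h(\cdot-s/K)\,\check\vartheta(s)\,ds.\tag{A.1}$$
Here $\check\vartheta$ decreases rapidly and has integral $\vartheta(0)$. Also define
$$\mathsf D_lh(y)=\frac1l\sum_{j=0}^{l-1}h\Big(\frac{y+j}l\Big),\qquad\text{so that }\widehat{\mathsf D_lh}(n)=\hat h(ln).$$

We use Davenport's estimate [9]: for every $A>0$,
$$\sup_x\Big|\sum_{m\le X}\mu(m)e(mx)\Big|\lesssim X(\log X)^{-A},\qquad X\ge2.\tag{A.2}$$
Let $\epsilon_M$ denote any quantity that is $O((\log M)^{-A})$ for every $A$.

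Since $R_m\mathsf D_nh=R_{mn}h$ and $V_p(\mathsf D_nh)<\infty$, it suffices to prove (3) for $n=1$. We may assume $p>1$, and we write $p'=p/(p-1)>2$. The task is to show that $\int h\,d\Lambda\to0$ as $M\to\infty$, where
$$\Lambda=\sum_{m\le M}\mu(m)\Big(\frac1m\sum_{a=0}^{m-1}\delta_{a/m}-dx\Big)-2\cos(2\pi x)\,dx.$$

If $\mathcal X\subset\mathbb T$ is $\delta$-separated, then
$$\sum_{x\in\mathcal X}|h(x+t)-h(x)|^p\lesssim1+|t|/\delta,\tag{A.3}$$
because the corresponding arcs split into $O(1+|t|/\delta)$ nonoverlapping families. Applying this to increasingly fine grids gives $\|h(\cdot+t)-h\|_p\lesssim|t|^{1/p}$. By (A.1), $\|\mathsf B_Kh\|_p\lesssim K^{-1/p}$.

Let $K_0$ be the power of two in $[M^2,2M^2)$, and write
$$h=\hat h(0)+\sum_{K=1,2,4,\dots,K_0}\mathsf B_Kh+(h-\mathsf S_{K_0}h).$$
The constant contributes nothing, since $\hat\Lambda(0)=0$.

*The frequency bands.* For $l\ne0$, we have $\hat\Lambda(l)=-\sum_{m\mid l,\,m>M}\mu(m)$. Thus $|\hat\Lambda(l)|\le d(|l|)$, and $\|\mathsf S_{2K}\Lambda\|_2^2\lesssim K\log^3M$ for $K\le K_0$. Moreover,
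$$\mathsf S_{2K}\Lambda(x)=-\sum_{0<|j|\le4K/M}\ \sum_{M<m\le4K/|j|}\mu(m)\,\theta\Big(\frac{mj}{2K}\Big)e(mjx).$$
By (A.2) and partial summation, the inner sum has modulus at most $\epsilon_MK/|j|$. Hence $\|\mathsf S_{2K}\Lambda\|_\infty\le\epsilon_MK$. Interpolating between $L^2$ and $L^\infty$ gives $\|\mathsf S_{2K}\Lambda\|_{p'}\le\epsilon_MK^{1/p}$, and so
$$\Big|\int\mathsf B_Kh\,d\Lambda\Big|=\Big|\int\mathsf B_Kh\cdot\mathsf S_{2K}\Lambda\,dx\Big|\le\epsilon_M.$$
There are $O(\log M)$ bands, so their total contribution is at most $\epsilon_M$.

*The remainder.* The function $h-\mathsf S_{K_0}h$ is orthogonal to $1$ and $\cos2\pi x$, so only the atoms of $\Lambda$ contribute. Each point of $\mathcal F_q$, $q\le M$, has mass
$$y_q=\sum_{m\le M,\ q\mid m}\frac{\mu(m)}m.$$
Expand the condition $q\mid m$ in additive characters. Then (A.2) shows that the corresponding infinite series converges, with tail at most $\epsilon_M$ uniformly in $q$. By Abel's theorem, its sum is
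$$\lim_{s\downarrow1}\frac{\mu(q)}{q^s\zeta(s)}\prod_{\ell\mid q,\ \ell\text{ prime}}(1-\ell^{-s})^{-1}=0.$$
Thus $|y_q|\le\epsilon_M$. Also $|y_q|\le(1+\log M)/q$, so $\sum_q\varphi(q)y_q^2\lesssim\log^3M$. The vector of atomic masses therefore has $\ell^{p'}$ norm at most $\epsilon_M$.

The atoms are $M^{-2}$-separated. By (A.1), (A.3) and Minkowski's inequality, the values of $h-\mathsf S_{K_0}h$ at the atoms have $\ell^p$ norm $O(1)$. Hölder's inequality completes the proof. ∎

## Appendix B: Proof of Proposition 2

We construct approximations $\tau_k$, bound the corrections made at each step, and then pass to the limit.

Fix an integer $A\ge5$ and a number $\gamma$ with $1/(A-2)<\gamma<1$. Set
$$w_k=2^{-Ak-3},\qquad\lambda_k=4^kw_k,\qquad\rho_k=4^{-k-1},$$
so that $\lambda_k\le\rho_k/2$. *Block $k$* consists of the denominators $2^{k-1}<q\le2^k$. Let $\mathcal G_k=\bigcup_{2\le q\le2^k}\mathcal F_q$. Its points are $4\rho_k$-separated and lie in $[2^{-k},1-2^{-k}]$. The intervals $I_x=[x-w_k,x+w_k]$, $x\in\mathcal G_k$, are disjoint and have total length at most $\lambda_k$.

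Call a map $[0,1]\to[0,1]$ *admissible* if it is continuous and piecewise linear, fixes $0$ and $1$, and preserves Lebesgue measure.

### A. Construction

Let $\tau_0$ be the identity. Suppose that $\tau_{k-1}$ is admissible and permutes $\mathcal F_q$ for all $q\le2^{k-1}$. Assign a target $y_x$ to each $x\in\mathcal G_k$ as follows.

- For $x\in\mathcal G_{k-1}$, set $y_x=\tau_{k-1}(x)$.
- For $q\ne q_0$ in block $k$, sort $\mathcal F_q$ by the values of $\tau_{k-1}$, breaking ties arbitrarily. The target of the $i$-th point is the $i$-th smallest element of $\mathcal F_q$.
- If $q_0$ is in block $k$, set $y_x=\sigma(x)$ on $\mathcal F_{q_0}$.

The assignment permutes each $\mathcal F_q$. Put $\delta_k=\max_x|y_x-\tau_{k-1}(x)|$, and choose $z_x\in\{y_x-\rho_k,y_x+\rho_k\}$ with $|z_x-\tau_{k-1}(x)|\ge\rho_k$.

For $s$ in the cube $\prod_{x\in\mathcal G_k}[y_x-\lambda_k,y_x+\lambda_k]$, define a continuous map $u_s$.

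- Outside the intervals $I_x$, it equals $\tau_{k-1}$.
- On the first and last quarters of $I_x$, it traces the first and second halves of $\tau_{k-1}|_{I_x}$ at double speed.
- On the middle half of $I_x$, it linearly interpolates the values
$$\tau_{k-1}(x),\quad z_x,\quad s_x,\quad z_x,\quad\tau_{k-1}(x)$$
at equally spaced points. We call this part the *spike* at $x$.

Each of the four segments of a spike has height between $\rho_k/2$ and $\delta_k+2\rho_k$. The map $u_s$ has range $[0,1]$ and no flat pieces, so $\Phi_s(t)=|\{u_s\le t\}|$ is a piecewise linear increasing homeomorphism of $[0,1]$. It satisfies
$$|\Phi_s(t)-t|\le\lambda_k,\qquad\Phi_s'\le1+2\lambda_k/\rho_k\le2.\tag{B.1}$$
The first bound holds because $u_s=\tau_{k-1}$ outside a set of measure at most $\lambda_k$. For the second, the parts outside the spikes contribute density at most $1$, and each spike segment contributes at most its length divided by its height.

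We have $\|\Phi_s^{-1}-\Phi_{s'}^{-1}\|_\infty\le\|u_s-u_{s'}\|_\infty\le\|s-s'\|_\infty$. Together with (B.1), this shows that $s\mapsto(\Phi_s^{-1}(y_x))_x$ maps the cube continuously into itself. By Brouwer's theorem it has a fixed point $s$. Set
$$\tau_k=\Phi_s\circ u_s.$$
This map is admissible, and $\tau_k(x)=\Phi_s(s_x)=y_x$ for all $x\in\mathcal G_k$.

### B. Size of the Corrections

Let $m_k=\max_t\#\tau_k^{-1}(t)$. We claim that
$$m_k\lesssim2^{(1+\gamma)k},\qquad\delta_k\lesssim2^{-(1-\gamma)k}.\tag{B.2}$$
Take $k$ with $2^{k-1}\ge q_0$, a denominator $q$ in block $k$, and $j=\lfloor k/(A-1)\rfloor$.

For $j<i<k$, every $x\in\mathcal F_q$ is at distance at least $2^{-k-i}>w_i$ from $\mathcal G_i$. Step $i$ therefore changes the value at $x$ only through $\Phi_s$. By (B.1),
$$|\tau_{k-1}(x)-\tau_j(x)|\le\sum_{i>j}\lambda_i\le2^{j-k}.$$

By Möbius inversion over the divisors of $q$, every interval $J\subset[0,1]$ satisfies $\big|\#(\mathcal F_q\cap J)-\varphi(q)|J|\big|\le d(q)$. For $t\in[0,1]$, the set $\{\tau_j\le t\}$ has measure $t$ and at most $m_j+1$ components. Consequently,
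$$\big|\#\{x\in\mathcal F_q:\tau_{k-1}(x)\le t\}-\varphi(q)t\big|\le D_k,\qquad D_k:=(m_j+1)\max_{n\le2^k}d(n)+2^j.$$
The same bound holds with the identity in place of $\tau_{k-1}$.

It follows that if $x$ is the $i$-th point in the sorted list, then both $\varphi(q)\tau_{k-1}(x)$ and $\varphi(q)y_x$ lie within $D_k$ of $i$. Hence
$$|y_x-\tau_{k-1}(x)|\le2D_k/\varphi(q),\tag{B.3}$$
and any level $t$ lies between $\tau_{k-1}(x)$ and $y_x$ for at most $2D_k+1$ points $x\in\mathcal F_q$.

Outside the spikes, $u_s$ takes each value at most $m_{k-1}$ times. A spike takes each value at most four times. The spike at $x$ reaches $t$ only if $t$ lies between $\tau_{k-1}(x)$ and $y_x$, or if $|t-y_x|\le\rho_k$. The second condition holds for at most one $x$, and for $x\in\mathcal G_{k-1}$ the first condition implies the second. Since $\Phi_s$ is a bijection,
$$m_k\le m_{k-1}+4+2^{k+1}(2D_k+1).\tag{B.4}$$

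Because $\gamma>1/(A-2)$, there is $\varepsilon>0$ with $(1+\gamma)/(A-1)\le\gamma-2\varepsilon$. Suppose that $m_i\le c_02^{(1+\gamma)i}$ for all $i<k$, where $c_0\ge1$. Then $D_k\le c_1c_02^{(\gamma-\varepsilon)k}$, and (B.4) gives
$$m_k\le c_02^{(1+\gamma)k}\big(\tfrac12+c_22^{-\varepsilon k}\big),$$
with $c_1,c_2$ independent of $c_0$ and $k$. The last factor is at most $1$ for large $k$. Choosing $c_0$ to cover the earlier indices proves the first bound in (B.2). The second follows from (B.3) and $\varphi(q)\gtrsim q^{1-\varepsilon}$.

### C. Passing to the Limit

Let $\ell_k=w_k\operatorname{Lip}(\tau_k)$. The construction and (B.1) give
$$\ell_k\le\max\{2^{2-A}\ell_{k-1},\ 8(\delta_k+2\rho_k)\},\qquad\|\tau_k-\tau_{k-1}\|_\infty\le\lambda_k+\delta_k+\rho_k+\ell_{k-1}.$$
By (B.2), both quantities are $O(2^{-(1-\gamma)k})$. Thus $\tau_k$ converges uniformly to a map $\tau$ with the required values at the fractions and endpoints.

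If $w_{k+1}\le|x-x'|\le w_k$, comparison with $\tau_k$ gives $|\tau(x)-\tau(x')|\lesssim2^{-(1-\gamma)k}$. Hence $\tau\in C^{(1-\gamma)/A}$. The choice $A=5$, $\gamma=3/8$ gives the exponent $1/8$.

Finally, $V_1(\tau_k)=\int_0^1\#\tau_k^{-1}(t)\,dt\le m_k$, so
$$V_p(\tau_k-\tau_{k-1})^p\le(m_k+m_{k-1})\big(2\|\tau_k-\tau_{k-1}\|_\infty\big)^{p-1}\lesssim2^{(2-p+\gamma p)k}.$$
Given $p>2$, choose $0<\gamma<1-2/p$ and then $A$ large enough. The seminorms $V_p(\tau_k-\tau_{k-1})$ are then summable, so $V_p(\tau)<\infty$. ∎

## Appendix C: Proof of Proposition 3

The function is built by successive corrections, in the spirit of the direct construction in [10]. Its regularity comes from a bound on how each correction affects larger denominators.

Let $U_qh=\sum_{x\in\mathcal F_q}h(x)$. Since $qR_qh=\sum_{n\mid q}U_nh$, it suffices to make every $U_qh$ vanish. The Ramanujan sums $c_q(l)=\sum_{x\in\mathcal F_q}e(lx)$ satisfy $|c_q(l)|\le\gcd(q,l)$. Therefore, for a fixed smooth function $u$,
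$$U_qu=\sum_l\hat u(l)c_q(l)=\varphi(q)\hat u(0)+O(1).\tag{C.1}$$

### A. Construction

Choose $\kappa\in(0,1)$ with $(1-\kappa)/(2+\kappa)\ge\beta$, and let $w_k=2^{-(2+\kappa)k}$. Fix a smooth nonzero $\chi\ge0$ compactly supported in $I$, and a quadratic irrational $\xi\in I$. Fix also a smooth real $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$.

With blocks as in Appendix B and coefficients $b_q$ to be chosen, set
$$h_k(x)=\sum_{q\text{ in block }k}b_q\sum_{y\in\mathcal F_q}\chi(y)\,\psi\Big(\frac{x-y}{w_k}\Big),\qquad k\ge k_0.$$
Take $k_0$ so large that the bumps of each $h_k$ are disjoint, lie in $I$, and avoid $\xi$. The last condition is possible because $|\xi-a/q|\gtrsim q^{-2}$. By (C.1), we may also assume $U_q\chi\gtrsim\varphi(q)$ in these blocks.

Distinct fractions with denominators $n$ and $q$ are at least $1/(nq)$ apart. Hence
$$U_nh_k=\begin{cases}b_nU_n\chi,&n\text{ in block }k,\\0,&n\text{ not in block }k,\ n\le2^{(1+\kappa)k}.\end{cases}\tag{C.2}$$

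Choose a smooth real $h_*$ with mean zero and $h_*(\xi)=1$, whose support lies in $I$ and contains no fraction of denominator at most $2^{k_0-1}$. For $q$ in block $k$, define recursively
$$b_q=-\frac{1}{U_q\chi}\,U_q\Big(h_*+\sum_{k_0\le i<k}h_i\Big).\tag{C.3}$$
We show below that $h=h_*+\sum_kh_k$ converges uniformly and lies in $C^\beta$. Then $h(\xi)=1$, and (C.2) and (C.3) give $U_qh=0$ for all $q$.

### B. Regularity

Let $B_k=\max|b_q|$ over block $k$, and write $Q=2^k$ and $w=w_k$. Then
$$\hat h_k(l)=w\hat\psi(wl)\sum_qb_q\sum_j\hat\chi(j)c_q(j-l),$$
where $\hat\psi$ is the Fourier transform on $\mathbb R$. In particular, $\hat h_k(0)=0$.

For $n\neq0$, we have $\sum_{q\le Q}\gcd(q,n)\le Qd(|n|)$. Separating the term $j=l$ gives, for $l\ne0$ and any $\varepsilon>0$,
$$|\hat h_k(l)|\lesssim B_k\,w|\hat\psi(wl)|\big(Q|l|^\varepsilon+Q^2|\hat\chi(l)|\big).$$
Insert this into $U_nh_k=\sum_{l\ne0}\hat h_k(l)c_n(l)$. Since $wQ^2\le1$ and $|c_n(l)|\le|l|$, the second term contributes $O(B_k)$. For the first term,
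$$\sum_{l\ne0}w|\hat\psi(wl)|\,|l|^\varepsilon\gcd(n,l)\lesssim w^{-\varepsilon}\sum_{m\mid n}mw\sum_{j\ge1}(1+mwj)^{-2}\le w^{-\varepsilon}d(n).$$
Writing $X_k=2^kB_k$, we obtain, uniformly in $n$ and $k$,
$$|U_nh_k|\lesssim X_k\,w_k^{-\varepsilon}d(n).\tag{C.4}$$

By (C.2), only indices $i<k/(1+\kappa)$ contribute to (C.3). Combining (C.1), (C.3) and (C.4), for every $\varepsilon>0$ we have
$$X_k\lesssim2^{\varepsilon k}\Big(1+\sum_{k_0\le i<k/(1+\kappa)}X_i\Big).$$
Taking $\varepsilon<\kappa-\kappa/(1+\kappa)$, induction gives $X_k\lesssim2^{\kappa k}$. Thus $B_k\lesssim2^{-(1-\kappa)k}\le w_k^\beta$.

Since its bumps are disjoint, $h_k$ has supremum norm $O(w_k^\beta)$ and Lipschitz constant $O(w_k^{\beta-1})$. The series therefore converges uniformly, and
$$\sum_k|h_k(x)-h_k(x')|\lesssim\sum_kw_k^\beta\min\Big(1,\frac{|x-x'|}{w_k}\Big)\lesssim|x-x'|^\beta.$$
This proves that $h\in C^\beta$. ∎

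## Appendix D: Proof of Theorem 4

We decompose the profiles into layers, prove a counting lemma for each layer, and use it to obtain absolutely summable Fourier coefficients. It suffices to treat $\beta=0.47$.

### A. Decomposition into Layers

By Lemma 1(a), $\nu_q^f=\nu_q^g$ for all $q$. Letting $q\to\infty$ shows that the functions
$$f_1(x)=f(x),\quad f_2(x)=f(-x),\quad f_3(x)=g(x),\quad f_4(x)=g(-x)$$
have a common distribution $\nu$ under Lebesgue measure. Let $T$ be an upper bound for $f$ and $g$. For $\Gamma>0$, define the closed set
$$G=\{t\in[0,T]:\nu([t-s,t+s])\le\Gamma s\text{ for all }s>0\}.$$
By the differentiation theorem for measures, $G$ increases to a subset of full Lebesgue measure in $[0,T]$ as $\Gamma\to\infty$.

Fix $\Gamma$ and a bounded measurable real function $\rho$ that vanishes outside $G$. For an interval $J$, put
$$\Psi_J(s)=\int_{J\cap(-\infty,s]}\rho(t)\,dt,\qquad h_J=\Psi_J(f_1)+\Psi_J(f_2)-\Psi_J(f_3)-\Psi_J(f_4).$$
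Each $h_J$ is even, has mean zero, and satisfies $R_qh_J=0$ for all $q$. Its Hölder constant is bounded independently of $J$.

We will show that $h:=h_{\mathbb R}$ vanishes. This suffices: taking $\rho(t)=\mathbf 1_G(t)$ and $\rho(t)=2t\mathbf 1_G(t)$, and letting $\Gamma\to\infty$, gives
$$f_1+f_2=f_3+f_4,\qquad f_1^2+f_2^2=f_3^2+f_4^2.$$
These identities mean that $f$ and $g$ are equivalent.

Let $N$ be a large power of two, and set $\varepsilon=10^{-4}$ and $\eta=N^{-\beta+\varepsilon}$. Partition $\mathbb R$ into intervals $J$ of length $\eta$, and keep the $O(1/\eta)$ intervals that meet $G$. Then $h=\sum_Jh_J$. Define
$$E_J=\{x\in\mathbb T:\operatorname{dist}(f_i(x),J)\le\eta\text{ for some }i\}.$$
The following properties hold uniformly in $N$ and $J$.

**P1.** Each $x$ belongs to $O(1)$ of the sets $E_J$.

**P2.** The $\delta$-neighborhood of $E_J$ has measure $O(\eta+\delta^\beta)$.

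**P3.** Let $\mathsf T$ be the filter with multiplier $\vartheta(n/K)$, where $K\ge N$ and $\vartheta$ ranges over a bounded subset of $C_c^\infty(\mathbb R)$. Then
$$|\mathsf Th_J-\vartheta(0)h_J|\lesssim K^{-\beta}\big(\mathbf 1_{E_J}+N^{-10}\big).$$

Property P1 is immediate. For P2, at each point of the neighborhood some $f_i$ lies within $O(\eta+\delta^\beta)$ of a fixed point of $J\cap G$, and the definition of $G$ applies.

For P3, (A.1) and Hölder continuity give the bound $O(K^{-\beta})$ everywhere. If $x\notin E_J$, then $h_J$ is constant within distance $c\eta^{1/\beta}$ of $x$. Only $|s|\ge cN^{\varepsilon/\beta}$ then contributes to the difference, and the rapid decay of $\check\vartheta$ supplies the factor $N^{-10}$.

### B. A Counting Lemma

**Lemma D.1.** For every integer $L\ge1$ and every $y\in[0,1)$,
$$\sum_{L\le l<2L}\mathsf D_l\mathbf 1_{E_J}(y)\lesssim L^{1-2\beta}+L\eta.$$

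*Proof.* The left side is at most $1/L$ times the number of pairs $(l,j)$ with $L\le l<2L$, $0\le j<l$ and $x=(y+j)/l\in E_J$. Dirichlet's approximation theorem assigns to each pair a reduced fraction $a/q\in[0,1]$ with $q\le L$ and $|x-a/q|\le1/(qL)$. Then
$$|qj-al+qy|<2.$$
For a given $a/q$, the integer $qj-al$ thus has at most four possible values. Each value fixes $l$ modulo $q$, and $l$ then fixes $j$. So each fraction is assigned to $O(L/q)$ pairs.

The assigned fractions with $Q\le q<2Q$ are $(2Q)^{-2}$-separated and lie within $Q^{-2}$ of $E_J$. By P2, there are $O(Q^2(\eta+Q^{-2\beta}))$ of them. Summing over powers of two $Q\le L$ bounds the left side by a constant times
$$\sum_Q Q(\eta+Q^{-2\beta})\lesssim L\eta+L^{1-2\beta}.$$
∎

### C. Fourier Decay

Set $M=N^{0.085}$, $L_0=N^{0.82}$ and $K_0=NL_0$. We use a truncated Möbius sum, as in the zero-detection method for the zeta function [13, Ch. 10]:
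$$a_l=\sum_{m\mid l,\ m\le M}\mu(m).$$
Thus $a_1=1$, $a_l=0$ for $1<l\le M$, and $|a_l|\le d(l)$.

Let $v_J=\mathsf S_{K_0}h_J$, which is an even trigonometric polynomial of mean zero. Since all Riemann sums of $h_J$ vanish, for $n\ge1$ we have
$$2\sum_{l\ge1}a_l\hat v_J(ln)=\sum_{m\le M}\mu(m)R_{mn}v_J=-\sum_{m\le M}\mu(m)R_{mn}(h_J-v_J).\tag{D.1}$$
For $q\ge N/2$, P2 with $\delta=1/q$ gives $R_q\mathbf 1_{E_J}\lesssim\eta$. By P3, the right side of (D.1) is therefore $O(MK_0^{-\beta}\eta)$ whenever $n\ge N/2$.

For $N/2\le n\le2N$, we have $\hat v_J(n)=\hat h_J(n)$, and $\hat v_J(ln)=0$ when $l\ge4L_0$. Multiply (D.1) by the multiplier of $\mathsf B_N$ and use evenness. With Parseval's identity, this gives
$$\mathsf B_Nh_J=\omega_J-\sum_{M<l<4L_0}a_l\,\mathsf D_l\mathsf B_{lN}\mathsf S_{K_0}h_J,\qquad\|\omega_J\|_2\lesssim N^{1/2}MK_0^{-\beta}\eta.\tag{D.2}$$

Property P3 applies to $\mathsf B_{lN}\mathsf S_{K_0}$, with $K=lN$ and
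$$\vartheta(\xi)=\big(\theta(\xi)-\theta(2\xi)\big)\,\theta(\xi l/L_0).$$
These multipliers vanish at zero, and they form a bounded family because $l/L_0<4$. By Lemma D.1 and $d(l)\lesssim N^\varepsilon$, the sum in (D.2) is bounded pointwise by a constant times
$$N^\varepsilon\sum_{\substack{M/2<L<4L_0\\ L\text{ a power of two}}}(LN)^{-\beta}\big(L^{1-2\beta}+L\eta\big)\lesssim H,\qquad H:=N^{\varepsilon-\beta}\big(M^{1-3\beta}+L_0^{1-\beta}\eta\big).$$

Now sum over $J$. At a point $x$, use (D.2) for the $O(1)$ intervals with $x\in E_J$, and apply P3 to $\mathsf B_N$ for the others. This yields
$$|\mathsf B_Nh(x)|\lesssim H+\Big(\sum_J|\omega_J(x)|^2\Big)^{1/2}+N^{-9}.$$
There are $O(1/\eta)$ intervals, so
$$\|\mathsf B_Nh\|_2\lesssim H+N^{1/2}MK_0^{-\beta}\eta^{1/2}\lesssim N^{2\varepsilon}\big(N^{-0.50485}+N^{-0.5054}\big)\lesssim N^{-0.504}.$$
By the Cauchy–Schwarz inequality, the Fourier coefficients of $\mathsf B_Nh$ have $\ell^1$ norm $O(N^{-0.004})$. Summing over powers of two gives $\sum_n|\hat h(n)|<\infty$.

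The last step is the classical one. Let $\Pi$ be the product of the primes up to $z$. For every $n\ge1$,
$$0=\sum_{m\mid\Pi}\mu(m)R_{mn}h=2\sum_{l\ge1,\ \gcd(l,\Pi)=1}\hat h(ln).$$
By absolute summability, the right side tends to $2\hat h(n)$ as $z\to\infty$. Since $h$ is continuous, even and of mean zero, it vanishes identically. ∎
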